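# Complexity Dichotomies for Testing Message-Passing Concurrency by Threads, Channels and Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel consistency asks whether per-thread sequences of sends and receives can be interleaved into a legal execution over FIFO channels. Shi, Møldrup, Mathur and Pavlogiannis studied it with a reads-from relation (VCh-rf) and without one (VCh), in terms of the number of threads, the number of channels and the maximum capacity. Their bounds leave many combinations of these parameters unclassified.

We classify every combination, for both problems, as polynomial or NP-complete. In particular, VCh-rf is NP-complete on a single channel, both with three threads and unrestricted capacity, and with capacity three and unrestricted threads. It is polynomial for any number of threads if the capacities sum to at most two, and quadratic on acyclic topologies for all capacities. For capacity-unbounded channels, we prove hardness of VCh-rf with three threads and two channels, and of VCh with two threads and one channel. These last two results are optimal in threads and channels unless P = NP.

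## 1 Introduction

Model checkers and predictive testing tools often know what each thread does, but not how the threads interleave. They must then decide whether any legal interleaving exists. For shared memory, the complexity of this question has been studied since the work of Gibbons and Korach [2].

Shi et al. [1] carried out the corresponding study for Go-style channels. For $n$ events, $t$ threads, $m$ channels and capacities at most $k$, they solve VCh in time $O(n^{t+1}t^{km})$ and VCh-rf in time $O(n^{t+1}\min(k!,t^k)^m)$. They also prove NP-hardness in several restricted cases. To our knowledge, these are the best previous bounds.

Basic cases remain open. Is VCh-rf tractable when many threads share a few small channels? Is it tractable on one bounded channel, or for two threads with arbitrary capacities? We settle these questions and all others of this form.

### 1.1 Motivating Example

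Write $!a$ and $?a$ for the send and the receive of a message $a$. Suppose that a thread executes

$$!c_0\;\; !c_1\;\; ?c_0\;\; !c_2\;\; ?c_1\;\; !c_3\;\; ?c_2\;\cdots$$

on a channel of capacity 3. At most one other message fits into the gap between consecutive messages $c_{i-1}$ and $c_i$. A second thread of the same shape, running during the first, must therefore use consecutive gaps. It behaves like a rigid item, and scheduling many such threads is a packing problem.

### 1.2 The Two Problems and Their Parameters

In VCh, every event carries a value, and a receive may take any message with its value. In VCh-rf, the input names the send observed by each receive.

The *class* $(t,m,k)$ consists of the instances with at most $t\ge1$ threads, at most $m\ge1$ channels, and capacities at most $k\ge0$. Each entry is a fixed integer or $*$, meaning unrestricted. A triple *dominates* another if it is at least as large in every entry, with $*$ above all integers.

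Following [1], a channel is *capacity-unbounded* if its capacity is at least its number of sends. This is a stronger condition than $k=*$.

### 1.3 Summary of Results

Our main result determines the complexity of VCh-rf on every class.

**Theorem 1.1.** *VCh-rf is NP-complete on the class $(t,m,k)$ if this triple dominates one of*
$$(3,1,*),\quad(3,*,2),\quad(*,1,3),\quad(*,2,2),\quad(*,3,1).$$
*On every other class it is solvable in polynomial time.*

The hard classes in [1, Theorem 1.6] are $(*,*,1)$, $(3,*,2)$ and $(3,5,*)$. Thus four of the five triples above are new. The classification of VCh is shorter.

**Theorem 1.2.** *VCh is NP-complete on the class $(t,m,k)$ if this triple dominates one of*
$$(2,1,*),\quad(2,*,2),\quad(*,1,0).$$
*On every other class it is solvable in polynomial time.*

The first two triples are new, and the third is from [1, Theorem 1.3]. We also locate the boundary when sends never block.

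**Theorem 1.3.** *Suppose that all channels are capacity-unbounded. Then VCh-rf is polynomial if $t\le2$ or $m=1$, and NP-complete for all other bounds $t,m$. VCh is polynomial if $t=1$, and NP-complete for all other bounds $t,m$.*

The tractable side needs two new upper bounds. The *communication topology* is the graph that joins two threads when they access a common channel.

**Theorem 1.4.** *On acyclic communication topologies, VCh-rf is solvable in $O(n^2)$ time for arbitrary capacities.*

This removes the capacity restriction from [1, Theorem 1.7]. The exponent is optimal under the strong exponential time hypothesis, by [1, Theorem 1.8].

**Theorem 1.5.** *VCh-rf is solvable in polynomial time if the capacities sum to at most 2, for any number of threads and synchronous channels.*

| Result | Shi et al. [1] | This paper |
|---|---|---|
| VCh-rf hard with 3 threads | 5 unbounded channels | 2 unbounded channels, or 1 bounded channel |
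| VCh-rf hard with constant capacity | unrestricted number of channels | $(m,k)=(1,3),(2,2),(3,1)$ |
| VCh-rf quadratic on acyclic topologies | capacities 0, 1 or unbounded | all capacities |
| VCh-rf polynomial on all topologies, with $t=*$ | total capacity 0 | total capacity at most 2 |
| VCh hard with 2 threads | many unbounded channels | 1 unbounded channel, or many of capacity 2 |

**Outline.** Section 2 fixes notation and Section 3 presents the algorithms. Sections 4 and 5 give the reductions for VCh-rf and VCh. The appendices prove the lemmas and assemble Theorems 1.1–1.3.

## 2 Preliminaries

**Executions.** We use the model of [1]. An instance gives a sequence of events for each thread, called its *program order*, and a capacity for each channel.

A channel of positive capacity is an initially empty FIFO queue. A send requires free space and appends a message. A receive removes the head, which must have the prescribed value (VCh) or come from the prescribed send (VCh-rf). A message that has been sent but not received is *pending*. Messages may remain pending at the end.

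A channel of capacity 0 is *synchronous*. Its events occur in adjacent pairs, each consisting of a send and a matching receive by another thread.

A *concretization* is an interleaving of all events that obeys these rules. The instance is *consistent* if it has one. Both problems are in NP, and VCh-rf reduces to VCh by giving messages distinct values.

For VCh-rf we assume that the receives are matched to distinct sends on their own channels, and that every synchronous send is matched in another thread. Other instances are rejected at once.

**Cells.** As in [1, 10], we encode a truth value by the order of two messages. A *cell* is a pair $(p,q)$ of messages on one channel. It is *active* in a concretization if $!p$ precedes $!q$. If both messages are received, this is equivalent to $?p$ preceding $?q$.

To *forward* $(p,q)$ to a new cell $(p',q')$, possibly on another channel, one thread executes the block $!p'\;?p$ and one thread executes the block $?q\;!q'$. If $(p,q)$ is active, the four events occur in the order $!p',\,?p,\,?q,\,!q'$. Hence

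$$\text{forwarding an active cell produces an active cell.}\tag{1}$$

**Source problems.** Besides 3SAT, we use two NP-complete problems.

- *Unary Bin Packing* [8]. Given positive sizes $a_1,\dots,a_N$ and $b$ bins of size $H$, all in unary, decide whether the items fit.
- *Planar Monotone 3SAT* [9]. Each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing. Variables are disjoint segments of a horizontal axis. Clauses are horizontal segments joined to their variables by vertical *legs*, with positive clauses above the axis and negative clauses below.

By repeating literals, and drawing parallel legs, we assume exactly three literal occurrences per clause.

## 3 Algorithms for Checking Consistency

### 3.1 Acyclic Topologies with Arbitrary Capacities

We follow the 2SAT approach of [1], which has a shared-memory precursor in [3]. The new ingredient is that any capacity bound can be expressed by 2-clauses.

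**Two threads.** For events $e,f$ in different threads, let $[e<f]$ be a literal, with $[f<e]=\neg[e<f]$. For events in one thread it is the constant given by program order. Let pred and succ denote immediate neighbors in program order. A comparison that mentions a nonexistent event counts as true. The formula $\varphi$ has four groups of clauses.

1. For $e,f$ in different threads, $[e<f]$ implies both $[\mathrm{pred}(e)<f]$ and $[e<\mathrm{succ}(f)]$.
2. For each matched pair $(s,r)$, we require $[s<r]$. On a synchronous channel we also require $[\mathrm{pred}(r)<s]$ and $[r<\mathrm{succ}(s)]$.
3. For distinct matched pairs $(s,r),(s',r')$ on one channel, we require $[s<s']\Leftrightarrow[r<r']$. Matched sends precede unmatched sends on the same channel.
4. Consider an asynchronous channel with events $e_1,\dots,e_g$ in the first thread and $f_1,\dots,f_h$ in the second. Let $0\le i\le g$ and $0\le j\le h$. If the number of sends minus receives among $e_1,\dots,e_i,f_1,\dots,f_j$ exceeds the capacity, we add
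$$\neg[e_i<f_{j+1}]\ \vee\ \neg[f_j<e_{i+1}].$$

**Lemma 3.1.** *A two-thread VCh-rf instance is consistent iff $\varphi$ is satisfiable.*

The formula has size $O(n^2)$, and 2SAT takes linear time [4].

**Acyclic topologies.** No channel has three users, since they would form a triangle. Channels with one user are checked directly and deleted. The compositionality lemma of [1, Section 3.3], which holds for all capacities, then applies: the instance is consistent iff, for every topology edge, its restriction to the channels shared along that edge is consistent. These restrictions partition the events, so the total time is $O(n^2)$. This proves Theorem 1.4.

### 3.2 Total Capacity at Most Two

**The event graph.** Take the events as nodes, and merge each synchronous pair into one *neutral* node. Add edges for immediate program order and from each asynchronous send to its receive. Add a neutral node after the ends of all threads. For each unmatched send, add a new receive after that node. If the graph is cyclic, reject.

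A node is *enabled* when all its predecessors have been executed. A *run* executes distinct enabled nodes while obeying the queue rules. The new receives can drain any final queue contents, so the instance is consistent iff some run contains all nodes. A run is *good* if it extends to such a complete run.

The following lemma lets us commit to certain choices, much as in Tamaki's algorithm for directed pathwidth [7].

**Lemma 3.2.** *Let $\rho$ be good and let $\rho\rho'$ be a run. If every message sent in $\rho'$ is also received in $\rho'$, then $\rho\rho'$ is good.*

**Bursts.** Let $\rho$ be a run with no pending message, and let $s$ be an enabled send. The *burst* from $s$ executes $s$ and then repeatedly applies the first applicable rule below. Here $a$ is the unique pending message, and $\nu$ is a possibly empty sequence of neutral nodes.

1. Execute an enabled neutral node.
2. If $?a$ is enabled, execute it and stop with success.
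3. Extend the run by a sequence $!b\;\nu\;?b$.
4. Extend the run by a sequence $!b\;\nu\;?a$, after which $b$ is the pending message.

The burst fails if no rule applies. To test rules 3 and 4, try each executable send $!b$ and execute neutral nodes for as long as possible.

**Lemma 3.3.** *If the capacities sum to at most 2 and $\rho s$ is good, the burst from $s$ succeeds.*

**Algorithm.** Start with the empty run and repeat the following. Execute neutral nodes while possible, and accept if the run is complete. Otherwise try the burst from every enabled send. Append any successful burst, or reject if all fail.

Acceptance exhibits a complete run. On a consistent instance, the run stays good by Lemma 3.2. When bursts are tried, the next node of a completion is a send, so some burst succeeds by Lemma 3.3. Every rule application and every appended burst executes a new node, so the time is polynomial. This proves Theorem 1.5.

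### 3.3 Two Further Tractable Cases

One unbounded channel corresponds to the FIFO $n$–$n$ model, for which Di Giusto et al. [5] give a linearization algorithm. We do not claim this case as new. We include a short proof based on the equivalence of proper and unit interval representations [6].

**Lemma 3.4.** *VCh-rf on one capacity-unbounded channel is solvable in $O(n^2)$ time.*

The last case is a simple refinement of the frontier graphs of [1, 2].

**Lemma 3.5.** *For fixed $t$, VCh with capacities at most 1 is solvable in polynomial time.*

## 4 The Hardness of Consistency with Reads-From

### 4.1 Hardness with 3 Threads and 1 Channel

**Overview.** Two threads circulate one cell per variable. For each clause, a third thread needs ten free places in the channel at once. That much room exists only when the first two threads pause at positions that certify a true literal.

**Reduction.** Take a monotone formula $\psi$ with variables $x_1,\dots,x_N$ and $L$ clauses, listing the positive clauses first. Planarity is not needed here.

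Threads $\tau_1,\tau_2$ execute rounds $0,\dots,9L$. A *token* $v$ has one message in each *generation* $0,\dots,9L$. In round $g$, the event $!v$ sends generation $g$ and $?v$ receives generation $g-1$. A round $g\ge1$ has the form

$$\begin{aligned}
\tau_1&:\ ?\beta\;!\alpha\cdot P_1\cdots P_N, &\qquad P_i&=\mathrm{Pad}\cdot\ !p_i\;?p_i\cdot\mathrm{Pad},\\
\tau_2&:\ ?\alpha\;!\beta\cdot Q_1\cdots Q_N, & Q_i&=\mathrm{Pad}\cdot\ ?q_i\;!q_i\cdot\mathrm{Pad}.
\end{aligned}$$

Each of the $4N$ pads has its own two tokens $d,d'$. In a given round, a pad is either

$$\textit{flat}:\ \ ?d\;!d\;?d'\;!d'\qquad\text{or a }\textit{dip}:\ \ ?d\;?d'\;!d\;!d'.$$

There are $M=10N+2$ tokens. Round 0 consists of the sends alone, and the last generation is never received.

Rounds $9(j-1)+1,\dots,9j$ form *phase* $j$. Its third, fifth and seventh rounds *test* the three literals of clause $j$.

- To test $x_i$, the second pad of $P_i$ and the first pad of $Q_i$ are dips.
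- To test $\neg x_i$, the second pad of $Q_i$ and the first pad of $P_i$ are dips.

All other pads are flat. Thread $\tau_1$ executes $!\mathit{go}_j$ just before phase $j$ and $?\mathit{done}_j$ just after it, ahead of $!\mathit{go}_{j+1}$. For $j=1,\dots,L$, thread $\tau_3$ executes

$$?\mathit{go}_j\cdot\ !z_{j,1}\cdots\,!z_{j,10}\cdot\ ?z_{j,1}\cdots\,?z_{j,10}\cdot\ !\mathit{done}_j.$$

The only channel has capacity $M+6$.

**Lemma 4.1.** *This instance is consistent iff $\psi$ is satisfiable.*

The reduction also shows that the exponential dependence on $k$ in [1] is necessary under the exponential time hypothesis. Any 3CNF formula becomes monotone if we replace each $\neg x$ by a new variable $\bar x$ and add $x\vee\bar x$ and $\neg x\vee\neg\bar x$. This only doubles the number of variables, and $k=10N+8$. The hypothesis therefore excludes time $2^{o(k)}n^{O(1)}$ for $t=3$ and $m=1$, where [1] achieves $O(3^kn^4)$.

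### 4.2 Hardness with 1 Channel of Capacity 3

**Overview.** We reduce from Unary Bin Packing using the gaps of Section 1.1. A main thread lays out the bins, and each item has a thread of its own.

**Reduction.** Form a list of $R$ *gaps* in the following order:

- $N$ start gaps and one wall;
- $b$ groups, each consisting of $H$ free gaps followed by a wall;
- $N$ end gaps.

Create messages $c_0,\dots,c_R$. Give $c_g$ the *position* $2g$, and give gap $g$ the position $2g-1$. Put a message $u_j$ in the $j$th start gap, a message $w_j$ in the $j$th end gap, and a new message in each wall. A message at position $P$ has *nominal times* $P$ for its send and $P+5/2$ for its receive.

The main thread executes all events of these messages, except the $?u_j$ and $!w_j$, in order of nominal time. The thread of item $j$ has $a=a_j$ messages of its own and executes

$$?u_j\cdot\ !y_1\cdot(!y_2\;?y_1)\cdots(!y_a\;?y_{a-1})\cdot\ ?y_a\cdot\ !w_j.$$

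**Lemma 4.2.** *With capacity 3, this instance is consistent iff the items fit into the bins.*

### 4.3 Hardness with Capacities 1, 1, 1 or 2, 1

**Overview.** The main thread alternately releases two channels, and an item can advance only one step per alternation. Between bins, the main thread fills every channel.

**Reduction.** We use channel names $A,B,C$ in two ways. Either they are three channels of capacity 1, or $A=C$ is one channel of capacity 2 and $B$ has capacity 1.

The event ${+}X$ sends a new message on $X$, which the thread then *holds*. The event ${-}X$ receives the oldest message that the thread holds on that channel. Messages $u_j,w_j$ travel on $B$. For a bin packing instance, the main thread is

$$\begin{gathered}
{+}A\,{+}C\cdot\ !u_1\cdots\,!u_N\cdot{+}B\cdot\big({-}C\cdot({-}A\,{+}A\,{-}B\,{+}B)^H\cdot{+}C\big)^b\\
\cdot\ {-}B\cdot\ ?w_1\cdots\,?w_N\cdot{-}A\,{-}C.
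\end{gathered}$$

The $b$ outer repetitions represent the bins. The thread of item $j$ has $a_j$ *steps*, shown in parentheses:

$$?u_j\cdot{+}C\cdot({+}A\,{-}A\,{+}B\,{-}C\,{+}C\,{-}B)^{a_j-1}\cdot({+}A\,{-}A\,{+}B\,{-}C\,{-}B)\cdot\ !w_j.$$

**Lemma 4.3.** *Under either choice of channels, this instance is consistent iff the items fit into the bins.*

### 4.4 Hardness with 3 Threads and 2 Unbounded Channels

**Overview.** Given a 3CNF formula $\psi$, we create one cell per literal occurrence, intended to be active when the literal is false. Two channels $A,B$ suffice to route the cells to the cyclic three-thread clause test of [1].

**Reduction.** Each thread executes its events from the following stages in order.

*Stage 1.* For each variable, two threads send on $A$. Thread $\tau_1$ sends the $p$-messages of its negative occurrences, then the $q$-messages of its positive occurrences. Thread $\tau_2$ sends the $p$-messages of its positive occurrences, then the $q$-messages of its negative occurrences.

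*Stage 2.* There is one pass for each occurrence $o$, taken clause by clause. In a pass, each thread forwards the messages that it put on $A$ in the preceding pass (initially, in Stage 1), in the order in which it sent them. The cell of $o$ goes to $B$, and all other cells return to $A$.

*Stage 3.* Process the clauses in order. Denote the current cells of a clause by $(p_i,q_i)$, with $i\in\{1,2,3\}$ taken modulo 3. Thread $\tau_i$ is responsible for $q_i$ and $p_{i+1}$. Whenever a step below involves both, it handles them in that order.

- (a) Forward cell 1 from $B$ to $A$.
- (b) Forward cell 1 from $A$ to $A$, and cell 2 from $B$ to $A$.
- (c) Receive cells 1 and 2 from $A$, and cell 3 from $B$.

**Lemma 4.4.** *This instance is consistent iff $\psi$ is satisfiable.*

## 5 The Hardness of Consistency without Reads-From

In this section, $!v$ and $?v$ send and receive the *value* $v$. For a word $w$, the sequences $!w$ and $?w$ send and receive its letters in order.

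### 5.1 Hardness with 2 Threads and Capacity 2

**Overview.** Repeated values let two threads make a three-way choice on one small channel. Each clause uses this choice to select a literal, and further channels forbid complementary selections.

**Reduction.** Each clause of a 3CNF formula $\psi$ has its own channel, on which the threads execute

$$\tau_1:\ e_1\cdots e_5=\ !0\;?0\;!0\;?1\;!1,\qquad\tau_2:\ f_1\cdots f_5=\ !1\;?0\;!0\;?1\;!1.$$

Both threads process the clauses in the same order. Associate the three occurrences in the clause with the ordered pairs $(e_3,f_1)$, $(f_2,e_3)$ and $(e_4,f_2)$. An occurrence is *selected* if the first event of its pair precedes the second.

For every two complementary occurrences, give each a new cell $(p,q)$ with distinct values, on a channel of its own. If the occurrence has pair $(e,f)$, insert $!p$ just before $e$ in its thread and $!q$ just after $f$ in its thread. At the ends of the threads, test the two cells $(p,q),(p',q')$ by

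$$\tau_1:\ ?q\;?p',\qquad\tau_2:\ ?q'\;?p.$$

Both threads list these tests in the same order. All capacities are 2.

**Lemma 5.1.** *This instance is consistent iff $\psi$ is satisfiable.*

### 5.2 Hardness with 2 Threads and 1 Unbounded Channel

**Overview.** We sweep the drawing of a Planar Monotone 3SAT instance $\psi$ from top to bottom. The queue stores a *bit*, meaning one of the words $xy$ and $yx$, for each leg that meets the sweep line. Two identities provide the gadgets.

**Lemma 5.2.**

1. *For $a\ge1$, the interleavings of $x$ and $y(xy)^{a-1}$ are the words $(yx)^i(xy)^{a-i}$ with $0\le i\le a$.*
2. *The interleavings of $xy$ and $yxyx$ are the concatenations of three bits other than $xy\,yx\,xy$.*

**Reduction.** Repeatedly delete variables that do not occur with both signs, together with their clauses. Perturb the clauses to distinct heights.

During the sweep, a positive clause inserts three consecutive legs into the current list. At the axis, each variable replaces its $a\ge1$ upper legs by its $b\ge1$ lower legs. A negative clause removes three consecutive legs.

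These operations use the gadgets below. The input and the output of a gadget are its *ports*. Every port has a private copy of the letters $x,y$, and each of its bits has a designated *active* word.

| Gadget | $\tau_1$ | $\tau_2$ | Active words |
|---|---|---|---|
| Positive clause | $!(xy)$ | $!(yxyx)$ | $yx,\ xy,\ yx$ |
| Variable | $?x\;\ !x'$ | $!(y'(x'y')^{b-1})\;\ ?(y(xy)^{a-1})$ | $yx$ for inputs, $y'x'$ for outputs |
| Negative clause | $?(xy)$ | $?(yxyx)$ | $xy,\ yx,\ xy$ |

A *wire* has one input bit and one output bit. If their active words are $cd$ and $c'd'$, one thread executes $!c'\;?c$ and the other executes $?d\;!d'$.

Each sweep step gives a *layer*, consisting of its gadgets and a wire for each unaffected leg. Between consecutive layers, insert two further layers of wires. Each wire then touches at most one port. If it touches one, assign its blocks so that $\tau_1$ handles that port's $x$ and $\tau_2$ handles its $y$. Otherwise assign them arbitrarily. A bit joining two wires has private letters and active word $xy$.

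Each thread executes its parts layer by layer, from left to right, on one capacity-unbounded channel.

**Lemma 5.3.** *This instance is consistent iff $\psi$ is satisfiable.*

## 6 Other Related Work

**Queue-based models.** Di Giusto et al. [5] compare communication models for message sequence charts, including a single global queue without a capacity bound. Abdulla et al. [10] prove NP-completeness of consistency for event-driven traces with twelve handlers. That model combines mailboxes with shared memory.

**Shuffles.** Buss and Soltys [11] prove that recognizing shuffle squares is NP-hard, using a queue automaton that chooses whether to push or pop each letter. In VCh every operation is prescribed, and only the interleaving is chosen.

**Packing reductions.** Confining items between the walls of a rigid frame is a standard technique in scheduling reductions [8]. Sections 4.2 and 4.3 realize such a frame with three buffer places.

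## 7 Conclusion

The complexity of VCh and VCh-rf is now determined, as polynomial or NP-complete, for all bounds on threads, channels and capacity. We have not determined the optimal running time for total capacity two, nor classified VCh under an additional bound on the number of values. The algorithms have not been evaluated experimentally.

## A Proofs for Section 3

**Proof of Lemma 3.1.** Group 1 says that the first-thread events preceding any second-thread event form a prefix, and that these prefixes grow along the second thread. Its satisfying assignments are therefore exactly the interleavings.

In an interleaving, groups 2 and 3 say that every receive takes its prescribed message and that synchronous pairs are adjacent. The events $e_1,\dots,e_i,f_1,\dots,f_j$ form a prefix of the projection onto their channel exactly when $[e_i<f_{j+1}]$ and $[f_j<e_{i+1}]$ both hold. Hence group 4 excludes exactly the prefixes that overflow. ∎

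**Proof of Lemma 3.2.** Let $\rho\sigma$ be complete, and obtain $\sigma'$ by deleting the nodes of $\rho'$ from $\sigma$. In $\rho\rho'\sigma'$, every node follows its predecessors.

Let $Z$ be the set of asynchronous messages received in $\rho'$. The non-neutral nodes of $\rho'$ are exactly the events of messages in $Z$ that lie outside $\rho$. So the queues after $\rho\rho'$ are the queues after $\rho$ with $Z$ deleted.

By induction, the same relation holds between the queues before a node of $\sigma'$ and the queues before that node in $\rho\sigma$. Every remaining send thus has room, and every remaining receive finds its message at the head. ∎

**Proof of Lemma 3.3.** We show that if the current run is good, then some rule applies and the first applicable rule keeps it good. Rules 1–3 preserve goodness by Lemma 3.2. Suppose that none of them applies.

A completion must then start with a send $!b$. Two messages are now pending, so all channels are full. The next non-neutral node is $?a$ or $?b$. It is not $?b$, because rule 3 does not apply. Thus rule 4 applies.

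Since $?a$ is not enabled, it has an unexecuted proper ancestor. A minimal such ancestor $v$ is enabled, so it is not neutral. Every sequence $!b'\,\nu\,?a$ allowed by rule 4 must contain $v$, which forces $v={!b'}$. All these sequences therefore start with the same send as the completion, namely $!b$.

Appending $!b$ keeps the run good. By Lemma 3.2, so does appending $\nu\,?a$. The burst never fails, and it terminates because each rule executes a node. ∎

**Proof of Lemma 3.4.** Let $V$ be the node set of the event graph of Section 3.2. We claim that a complete run exists iff there are real times $T$ with $T(u)<T(v)$ on every edge $u\to v$, and $T(?a)=T(!a)+1$ for every message $a$.

Given such times, perturb them to be distinct, shifting both events of a message equally. Sorting by time gives a complete run, since messages are received in sending order.

Conversely, assign increasing times along a complete run. Call $T(!a)+1$ the deadline of a pending message $a$. Give a send or neutral node a time after the previous node and before all pending deadlines. Give a receive its deadline. By FIFO this is strictly the earliest deadline, so the process can always continue.

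Now replace each strict inequality by $T(u)+1/(|V|+1)\le T(v)$. This preserves feasibility, because a simple constraint cycle has integer weight and at most $|V|$ strict inequalities. Bellman–Ford solves these $O(n)$ difference constraints in $O(n^2)$ time. ∎

**Proof of Lemma 3.5.** The executed thread prefixes determine each channel's multiset of values, as the values sent minus the values received. With capacity 1 this determines the queue. Execute each synchronous pair as one step. There are at most $(n+1)^t$ configurations, and consistency is reachability among them. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

**Consistency ⇒ Satisfiability.** Consider the moment just after $!z_{j,10}$. Thread $\tau_1$ is between $!\mathit{go}_j$ and $?\mathit{done}_j$. Generation 0 of $\alpha$ was sent before $\mathit{go}_j$, so it has been received. Hence $\tau_2$ has also finished round 0.

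Let $h_r$ be the number of token sends minus token receives that $\tau_r$ has performed after round 0. The channel contains $M+10+h_1+h_2$ messages, so $h_1+h_2\le-4$. We have $h_r\ge-1$ everywhere except at the midpoint of a dip, where $h_r=-2$. Both threads are therefore at such midpoints, say in rounds $g_1$ and $g_2$.

Thread $\tau_1$ has received generation $g_1-1$ of $\beta$, so $g_2\ge g_1-1$. Symmetrically, $g_1\ge g_2-1$. Test rounds are at least two apart. Thus $g_1=g_2=g$, and this round tests a literal of clause $j$.

If the literal is $x_i$, then $?p_i$ has occurred in round $g$ and $?q_i$ has not. So generation $g-1$ of the cell $(p_i,q_i)$ is active. If the literal is $\neg x_i$, that cell is inactive by the symmetric argument.

Let $g^*$ be nine times the number of positive clauses. Make $x_i$ true iff generation $g^*$ of its cell is active. Each positive clause has an active cell in an earlier generation, and each negative clause has an inactive cell in a later one. By (1), every clause is satisfied.

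**Satisfiability ⇒ Consistency.** First schedule only the tokens. Start each round with $?\alpha\;?\beta\;!\alpha\;!\beta$. For each $i$, execute $P_iQ_i$ if $x_i$ is true and $Q_iP_i$ otherwise. Omit the receives in round 0. Every round sends and receives the tokens in one fixed order, so FIFO holds. At most $M+1$ token messages are pending at any time.

A message sent between rounds reaches the head exactly one round later. So we can receive $\mathit{go}_j$ after the first round of phase $j$, and send $\mathit{done}_j$ after its eighth round.

Choose a true literal of clause $j$, tested in round $g$. Its two dips are adjacent in our schedule. Make three changes.

1. In round $g-1$, send $z_{j,1},\dots,z_{j,5}$ just after these two pads.
2. In round $g$, execute the four receives of the dips first. Then send $z_{j,6},\dots,z_{j,10}$, receive $z_{j,1},\dots,z_{j,5}$, and execute the four sends of the dips.
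3. In round $g+1$, receive $z_{j,6},\dots,z_{j,10}$ just before these two pads.

Program order and FIFO are preserved. No $\mathit{go}$ or $\mathit{done}$ message is pending together with a $z$-message. More than five $z$-messages are pending only while exactly $M-4$ token messages are. The load therefore never exceeds $M+6$. ∎

### B.2 Proof of Lemma 4.2

**Consistency ⇒ Packing.** Order the messages by their sends. If $v$ precedes $v'$ and $!v'$ precedes $?v$, then all messages from $v$ to $v'$ are pending together. So at most one message lies between them. This applies to every pair $c_{g-1},c_g$, and to every pair $y_i,y_{i+1}$ of an item.

Each start, wall and end message lies in its designated gap, because the main thread sends or receives it between the corresponding events of the neighboring $c$-messages.

The messages of item $j$ lie after $u_j$ and before $w_j$. Each must therefore occupy a free gap alone, and consecutive ones must occupy adjacent gaps. The item cannot cross a wall, so it occupies $a_j$ gaps of a single bin. This gives a packing.

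**Packing ⇒ Consistency.** Give the items disjoint intervals of free gaps in their bins. Every message now has its own position. Execute all events by nominal time. FIFO holds, and at most three messages are pending at once.

The main thread's order holds by definition. For an item, if $y_i$ has position $P$, then $!y_{i+1}$, $?y_i$ and $!y_{i+2}$ have times $P+2$, $P+5/2$ and $P+4$. The outer walls put $y_1$ at least four positions after $u_j$, and $w_j$ at least four positions after $y_{a_j}$. So the item's program order holds too. ∎

### B.3 Proof of Lemma 4.3

**Consistency ⇒ Packing.** An item is *running* between its first $+$ event and its last $-$ event. Throughout this time it holds a message, and so does the main thread. The main thread holds three messages at both ends of every bin, so no item is running at those moments.

Between $!u_1$ and $?w_N$, the main thread holds exactly one message in only two situations, both inside a bin:

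- in an *$A$-window*, between ${-}A$ and ${+}A$, where its message is on $B$;
- in a *$B$-window*, between ${-}B$ and ${+}B$, where its message is on $A$.

In each step of an item, mark the moments just after the events written ${+}A$ and ${+}B$. At the first, the item holds two messages that fill $A$ and $C$, so the main thread is in an $A$-window. At the second, it holds messages on $B$ and $C$, so the main thread is in a $B$-window.

No other item is running at a marked moment, so the marks of different items do not interleave. The sequence of all marks thus alternates between $A$-windows and $B$-windows. It follows that distinct steps use distinct $A$-windows. All steps of an item use windows of one bin, and a bin has $H$ $A$-windows. This gives a packing.

**Packing ⇒ Consistency.** Receive each $u_j$ and $w_j$ immediately after its send. Give the items disjoint intervals of copies of ${-}A\,{+}A\,{-}B\,{+}B$ in their bins, with one copy per step. Merge a step with its copy as follows, where the main thread's events are underlined:

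$$\underline{{-}A}\ \ [{+}C]\ \ {+}A\ \ {-}A\ \ \underline{{+}A\ \ {-}B}\ \ {+}B\ \ {-}C\ \ [{+}C]\ \ {-}B\ \ \underline{{+}B}.$$

The first bracketed event occurs only for the item's first step. The second occurs in every step but its last.

Each capacity-1 channel is empty whenever a message is sent on it. If $A=C$, write $0$ for a message of the main thread and $j$ for a message of the item. The contents of this channel, head first, evolve as

$$(0\text{ or }0j)\to(\varepsilon\text{ or }j)\to j\to jj\to j\to j0\to0\to(0\text{ or }0j).$$

Capacity and FIFO hold throughout. Outside these merged blocks no item is running, and the main thread's events are legal on their own. ∎

### B.4 Proof of Lemma 4.4

**Consistency ⇒ Satisfiability.** In step (c), program order puts $?q_i$ before $?p_{i+1}$. If all three cells were active, these six receives would be ordered cyclically. So every clause has an inactive final cell. By (1), the Stage 1 cell of the same occurrence is inactive.

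Let $(p,q)$ and $(p',q')$ be the Stage 1 cells of a positive and a negative occurrence of one variable. Program order puts $!p'$ before $!q$, and $!p$ before $!q'$. If both cells were inactive, we would again have a cycle. We can therefore make all literals with inactive Stage 1 cells true, which satisfies $\psi$.

**Satisfiability ⇒ Consistency.** In Stage 1, execute the whole block of $\tau_1$ first for a true variable, and that of $\tau_2$ first for a false one. A cell is then active iff its literal is false.

In each pass of Stage 2, execute the forwarding blocks in queue order. This respects program order and preserves the order within each cell. Afterwards $A$ is empty, and $B$ contains the cells one after another, clause by clause.

For a clause in Stage 3, require $q_i$ before $p_{i+1}$, and order each pair $p_i,q_i$ as it appears in $B$. These requirements orient a six-cycle. The orientation is acyclic because some cell is inactive. Let $\lambda$ be a linear extension.

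In each of the steps (a)–(c), handle the relevant messages in the order $\lambda$. This respects program order. On each channel, the messages to be received are at the front and already in the order $\lambda$, so FIFO holds. After step (c), $A$ is empty again. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

**Consistency ⇒ Satisfiability.** Suppose that a clause selects no occurrence. Then $f_1,e_3,f_2,e_4$ occur in this order. Just before $f_2$, the events executed on its channel are exactly $e_1,e_2,e_3,f_1$, with $e_3$ last. The queue contains one 0 and one 1, with the 0 last. So $f_2={?0}$ cannot execute, a contradiction.

All cells of a selected occurrence are active. If both cells of a final test were active, neither $?q$ nor $?q'$ could execute first. Thus no complementary occurrences are both selected, and making the selected literals true satisfies $\psi$.

**Satisfiability ⇒ Consistency.** Each schedule below is legal and selects exactly one occurrence.

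| Selected pair | Schedule | Successive queue contents |
|---|---|---|
| $(e_3,f_1)$ | $e_1e_2e_3f_1f_2e_4e_5f_3f_4f_5$ | 0, ε, 0, 01, 1, ε, 1, 10, 0, 01 |
| $(f_2,e_3)$ | $e_1f_1f_2f_3f_4f_5e_2e_3e_4e_5$ | 0, 01, 1, 10, 0, 01, 1, 10, 0, 01 |
| $(e_4,f_2)$ | $e_1e_2f_1e_3e_4e_5f_2f_3f_4f_5$ | 0, ε, 1, 10, 0, 01, 1, 10, 0, 01 |

Select a true literal in each clause. Execute each event together with the sends inserted at it, without interruption. A cell is then active exactly when its occurrence is selected, so each final test has at most one active cell.

If $(p,q)$ is active, execute the test's block of $\tau_2$ first. If $(p',q')$ is active, execute that of $\tau_1$ first. If neither is active, execute $?q\;?q'\;?p\;?p'$. ∎

### C.2 Proof of Lemma 5.2

For the first identity, insert $x$ into $y(xy)^{a-1}$. Inserting it at the front gives $(xy)^a$. Inserting it after exactly $i\ge1$ letters $y$ gives $(yx)^i(xy)^{a-i}$.

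For the second, count letters $x$ minus letters $y$ in a prefix. This count is 0 or 1 in $xy$, and 0 or $-1$ in $yxyx$. In an interleaving it is therefore 0 at every even length, so the word consists of three bits.

The word $xyyxxy$ has no subsequence $yxyx$. The other seven words are obtained as follows, with the letters of $xy$ capitalized:

`XyxyxY, XyxYyx, XYyxyx, yXxyxY, yXxYyx, yxyxXY, yXYxyx`. ∎

### C.3 Proof of Lemma 5.3

**Consistency ⇒ Satisfiability.** There are equally many sends and receives, so the word sent equals the word received. The same holds after restriction to any private pair of letters.

At a port, the restricted word is an interleaving of the gadget's two words. By Lemma 5.2 it is a sequence of bits. Its $i$th bit consists of its $i$th $x$ and its $i$th $y$. These are handled by the $i$th attached wire, since on the wire side $\tau_1$ handles every $x$ and $\tau_2$ every $y$. Thus every wire has a well-defined input bit and output bit. As in (1), an active input forces an active output.

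Make a variable true iff some input bit of its gadget is active. By Lemma 5.2(2), every positive clause has an active output bit. Activity propagates along that leg, so the clause is satisfied.

For a true variable, Lemma 5.2(1) shows that the input word starts with $y$. In its gadget, the first receive of $\tau_2$ therefore precedes the receive of $\tau_1$. All the gadget's sends in $\tau_2$ then precede $!x'$. The output is $(y'x')^b$, so every lower leg of the variable carries active bits.

By Lemma 5.2(2), every negative clause has an inactive input bit. The corresponding variable is false, and the clause is satisfied.

**Satisfiability ⇒ Consistency.** Execute the gadgets and wires one at a time, layer by layer and from left to right. We maintain that, between layers, the queue holds one bit per leg in left-to-right order, active iff the leg's variable is true. Each gadget or wire consumes its input from the head and appends its output.

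- For a wire, execute $!c'\;?c$ first if the input is active, and $?d\;!d'$ first otherwise.
- For a true variable, execute the block of $\tau_2$ and then that of $\tau_1$. For a false variable, use the opposite order.
- A positive clause must send three bits that are not all inactive. A negative clause must receive three bits that are not all active. In both cases the word differs from $xy\,yx\,xy$, so Lemma 5.2(2) supplies a schedule. ∎

## D Proofs of the Dichotomies

All constructions above take polynomial time. Hardness passes from a class to every class that dominates it.

**Proof of Theorem 1.1.** Lemma 4.1 gives hardness of $(3,1,*)$, and Lemma 4.2 gives $(*,1,3)$. Lemma 4.3 gives $(*,2,2)$ and $(*,3,1)$. The class $(3,*,2)$ is hard by [1, Theorem 1.6(ii)].

Suppose that $(t,m,k)$ dominates none of these triples.

- If $t\le2$, Theorem 1.4 applies.
- If $t\ge3$ is finite, then $k$ is finite, and either $m$ is finite or $k\le1$. In both cases the bound $O(n^{t+1}(k!)^m)$ of [1, Theorem 1.5] is polynomial.
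- If $t=*$, then $k=0$, or $k=1$ and $m\le2$, or $k=2$ and $m=1$. The capacities sum to at most 2, so Theorem 1.5 applies. ∎

**Proof of Theorem 1.2.** Lemmas 5.3 and 5.1 give hardness of $(2,1,*)$ and $(2,*,2)$. The class $(*,1,0)$ is hard by [1, Theorem 1.3].

In any class that dominates none of these, $t$ is finite. If $t=1$, simulate the only thread. Otherwise $k$ is finite, and either $m$ is finite or $k\le1$. The first case is polynomial by the bound $O(n^{t+1}t^{km})$ of [1, Theorem 1.4], and the second by Lemma 3.5. ∎

**Proof of Theorem 1.3.** For VCh-rf, Theorem 1.4 covers $t\le2$ and Lemma 3.4 covers $m=1$. Lemma 4.4 gives hardness whenever $t\ge3$ and $m\ge2$. For VCh, one thread is checked by simulation, and Lemma 5.3 gives hardness whenever $t\ge2$. ∎
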